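# The Volume of an Icicle

Claude

*Autonomous unpublished manuscript*

**DIMENSION-FREE GUARANTEES FOR RESIZED BOXES AND COSTS OF BOUNDED DEGREE**

A worst-case design becomes cheaper when its uncertainty set is made smaller. If $q$ parameters are uniform in $[-1,1]^q$ and the design is made for $[-\rho,\rho]^q$, the ignored shell has probability $1-\rho^q$, which is close to one when $q$ is large. Garatti and Campi [1] use this computation to argue against resizing. They also observe that the region that really has to be given up is typically a thin spike, an "icicle" [2], much smaller than the shell.

This article asks how large that region can be. When the cost is a polynomial of degree $r\ge2$ in the uncertain parameters, the resized design exceeds its cost value with probability at most $20r^2(1-\rho)$, whatever the value of $q$. The order $r^2$ cannot be improved. For fixed $r$ and $\rho\to1$, the largest possible probability over all dimensions is asymptotic to $r(1-\rho)/2$.

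The first section formulates the question and relates it to earlier work, and the second gives the answers. An example and the proofs follow.

## PRINCIPLES

### The Resizing Approach

Let $\ell(\theta,\delta)$ be a cost, with design variable $\theta$ and uncertainty $\delta\in\Delta$. Unless stated otherwise, $\Delta=[-1,1]^q$ and $\Pr$ is uniform. For $0<\rho<1$, resizing leads to the problem

$$\min_\theta\Big[\max_{\delta\in\rho\Delta}\ell(\theta,\delta)\Big].\tag{1}$$

Solving (1), or any conservative approximation of it, gives a pair $(\bar\theta,\bar\ell)$ such that

$$\ell(\bar\theta,\delta)\le\bar\ell\quad\text{for all }\delta\in\rho\Delta.\tag{2}$$

As in [1], the robustness of this pair is measured by its cost violation probability

$$V(\bar\theta,\bar\ell)=\Pr\{\delta\in\Delta:\ell(\bar\theta,\delta)>\bar\ell\}.$$

The cost-violation plot of [1] has two curves, one for the cost and one that bounds $V$. The size-cost plot, which describes resizing, has only the first. The aim here is to supply the second.

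Without further assumptions, (2) implies only $V\le1-\rho^q$, as the cost $\max_i|\delta_i|$ shows. A better bound requires a limit on how complicated the dependence on $\delta$ can be. No assumption on the dependence on $\theta$ is needed.

### Icicles and Their Degree

**Definition 1 (Icicle)**

A Borel set $A\subseteq\Delta$ has *degree at most $r$* if there is a nonzero real polynomial $g$ of total degree at most $r$ such that the indicator of $A$ is constant on each connected component of $\Delta\setminus\{g=0\}$. If, in addition, $A\cap\rho\Delta=\emptyset$, then $A$ is an *$(r,\rho)$-icicle*.

Let $\varepsilon_r(\rho)$ be the supremum of $\Pr\{A\}$ over all $q$ and all $(r,\rho)$-icicles in $[-1,1]^q$. If (2) holds and the violation set has degree at most $r$, then

$$V(\bar\theta,\bar\ell)\le\varepsilon_r(\rho).$$

See "Costs of Bounded Degree" for examples.

> **Costs of Bounded Degree**
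>
> If $\ell(\bar\theta,\cdot)=P/Q$, where $P$ and $Q$ are polynomials of degree at most $r$ and $Q>0$ on $\Delta$, the violation set has degree at most $r$. Take $g=P-\bar\ell Q$; if this polynomial is zero, the set is empty. Polynomial costs are the case $Q=1$.
>
> If the cost is the largest eigenvalue of a symmetric $s\times s$ matrix $F(\delta)$ with polynomial entries of degree at most $p$, the degree is at most $sp$. Take for $g$ the lowest-order coefficient of the characteristic polynomial of $\bar\ell I-F(\delta)$ that is not identically zero. Where $g\neq0$, the rank is constant, so the inertia is locally constant.
>
> For the maximum of several costs, the degree bounds add.

### Some Bibliographical Notes

The dependence of the violation probability on the size of the uncertainty set is studied in [3] and [4]. The continuity estimates there apply to arbitrary specifications, and their constants are proportional to the dimension.

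In robust optimization, it is well understood that a set of small probability can yield a reliable solution [5]. The general a priori guarantees of [6] require concavity in $\delta$, which excludes even convex quadratic costs. For affine costs, Proschan's peakedness theorem [7] gives $\varepsilon_1(\rho)=(1-\rho)/2$.

Dimension-free inequalities for polynomials control small values [8], [9] or compare uniform norms on different sets [10]. They concern magnitudes, while (2) is a one-sided condition. In [11], nonnegativity on a suitable finite set implies nonnegativity with a probability that decays with the dimension. For Gaussian variables, moment matching determines the probability of a polynomial inequality up to a dimension-free error [12], [13]. The number of moments used there is a degree-dependent power of the inverse error. These last results make some dimension-free bound plausible, but they do not provide the rate or the dependence on $r$ obtained below.

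Two ideas in the proofs have earlier sources. Kane [14] bounds noise sensitivity by restricting a polynomial to a random circle and counting zeros. Here a random surface is used, components are counted, and the surface is built so that a grid of curves on it stays inside $\rho\Delta$. The separate treatment of a few influential coordinates is standard in the study of polynomial threshold functions [15].

## GUARANTEES

### A Bound for Every Size

**Theorem 1**

For all $r\ge2$ and $0<\rho<1$,

$$\varepsilon_r(\rho)\le20\,r^2(1-\rho).\tag{3}$$

More generally, let $\Pr$ be uniform on a finite product $\Delta$ of convex bodies, each having dimension at most $b$ and the origin in its interior. Then every $(r,\rho)$-icicle satisfies

$$\Pr\{A\}\le53\,r^2(1-\rho^b).\tag{4}$$

Thus, the number of uncertainty blocks plays no role. Their dimension does matter: on a $b$-dimensional Euclidean ball, the cost $\|\delta\|^2$ gives $V=1-\rho^b$.

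To prove (3), on the order of $1/(1-\rho)$ dependent uniform samples are placed on a random image of a torus. Each sample is surrounded by a curve lying in $\rho\Delta$. A sample in $A$ therefore forces a separate component of $\{g\ne0\}$ on the torus, and there is room for only $2r^2$ components.

### The Exact Risk of a Small Resizing

**Theorem 2**

For each $r\ge1$ there is a constant $C_r$ such that, for $0<\rho<1$,

$$\frac{1-\rho^r}{2}\le\varepsilon_r(\rho)\le\frac r2(1-\rho)+C_r(1-\rho)^{1+1/(1600r^2)}.\tag{5}$$

In particular, $\varepsilon_r(\rho)/(1-\rho)\to r/2$ as $\rho\to1$.

The lower bound is attained by the cost $-\prod_{i\le r}(\rho-\delta_i)$. To first order, then, no polynomial of degree $r$ is worse than this one, even if its number of variables grows arbitrarily fast as $\rho\to1$.

### The Critical Size

Let $\xi_r$ be the largest zero of the Legendre polynomial of degree $\lfloor r/2\rfloor+1$.

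**Theorem 3**

Let $r\ge2$. Consider the supremum of $\Pr\{f(\delta)>\max_{\rho\Delta}f\}$ over all $q$ and all polynomials $f$ of degree at most $r$. This supremum equals one if $\rho<\xi_r$ and is less than one if $\rho\ge\xi_r$.

The size $\rho=0.7$ discussed in [1] lies between $\xi_3\approx0.577$ and $\xi_4\approx0.775$. At that size, cubic costs retain a positive level of robustness in all dimensions, while quartic costs need not.

### Further Comments on the Bounds

**Dependence on the degree.** As $r\to\infty$, we have $1-\xi_r\sim2j_0^2/r^2$, where $j_0\approx2.405$ is the first zero of the Bessel function $J_0$ [16, Thm. 8.1.2]. By Theorem 3, the factor $20r^2$ in (3) cannot be replaced by anything below $1/(1-\xi_r)$. It is therefore optimal up to an absolute constant.

For a fixed risk $\varepsilon\in(0,1)$, it follows that the largest reduction $1-\rho$ that is safe for all costs of degree $r$ has order $r^{-2}$. The shell computation allows a reduction of order $1/q$.

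**Other distributions.** The bound $\Pr\{A\}\le\varepsilon_r(\rho)$ also holds for independent parameters with symmetric unimodal densities on $[-1,1]$. As in [17], such a law is a mixture of uniform laws on centered boxes. The preimage of an $(r,\rho)$-icicle under a coordinatewise contraction is again an $(r,\rho)$-icicle, which proves the claim.

**Limitations.** The numerical constants are conservative, and the transition between the regimes of Theorems 2 and 3 is not determined here. The theorems certify the resized design. They do not say that its cost is as low as that obtained by removing scenarios as in [1].

## AN EXAMPLE

Consider a linear system driven by independent scalar disturbances, uniform on $[-1,1]$, over a horizon of $T$ steps. With affine feedback, any quadratic cost in the states and inputs has degree $r=2$ in the $q=T$ disturbances.

Take $T=10^4$ and $\rho=0.9995$. The disturbance sequence leaves the resized box with probability above $99\%$. Nevertheless, by (3), any design satisfying (2) exceeds its cost value with probability at most $4\%$. The same guarantee holds for every longer horizon.

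## PROOFS

Write $\eta=1-\rho$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Removing a null set, assume that the icicle $A$ is a union of components of $\Delta\setminus\{g=0\}$.

Two published results are used. First, for a nonzero polynomial $f$ of degree at most $r$ and the uniform probability on any box,

$$\|f\|_p\le C_{r,p}\|f\|_1\quad(1\le p<\infty),\qquad \Pr\{|f|\le t\|f\|_2\}\le C_r\,t^{1/r}.\tag{6}$$

The constants depend neither on the box nor on its dimension [8]. Second, $m$ Laurent polynomials with exponents in a lattice polytope $\Pi\subset\mathbb R^m$ have at most $m!\operatorname{vol}(\Pi)$ isolated common zeros in $(\mathbb C\setminus\{0\})^m$ [18].

### Three Lemmas

Given an integer $n\ge2$, call the $n^2$ points $2\pi(k,l)/n$ of $\mathbb T^2$ *nodes*. The *cell* of a node is the open square of side $2\pi/n$ centered at it. The points belonging to no cell form the *walls*.

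**Lemma 1**

Let $\mu$ be a probability with a density on $[0,1]$, and let $\sigma=\mu((\rho,1])>0$. Suppose that $2en^2\eta\le w\le\rho$ and that the density is at least $2en^2\sigma/w$ on $[\rho-w,\rho]$. Then there is a random function $R:\mathbb T^2\to[0,1]$, affine in $\cos u_1,\sin u_1,\cos u_2,\sin u_2$, such that

- the law of $R$ is invariant under translation by nodes;
- $R(v)$ has law $\mu$ at every node $v$;
- $R\le\rho$ on the walls.

*Proof.* Let $h(u)=\frac12[\sin^2(u_1/2)+\sin^2(u_2/2)]$. On $[-\pi,\pi]^2$,

$$\frac{u_1^2+u_2^2}{2\pi^2}\le h(u)\le1.$$

Hence $h\ge1/(2n^2)$ outside the cell of $0$.

At most $4y$ nonzero integer points satisfy $k^2+l^2\le y$. Indeed, put $M=\lfloor\sqrt y\rfloor$. The quadrant $k\ge1$, $l\ge0$ contains at most $M^2$ such points with $l<M$, and at most $y-M^2$ with $l=M$. Consequently,

$$\#\{\text{nodes }v\ne0:h(v)\le x\}\le2n^2x.\tag{7}$$

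Draw independently a uniform node $v_0$, a number $Y$ from $\mu$ conditioned on $(\rho,1]$, and a number $\zeta$ with density $1/\zeta$ on $[1/e,1]$. Set

$$\tilde R(u)=Y-w\zeta h(u-v_0).$$

This function takes values in $[\rho-w,1]$. Outside the cell of $v_0$, it is at most $1-w/(2en^2)\le\rho$.

Multiplying the law of $\tilde R(0)$ by $n^2\sigma$ gives the measure

$$\mu'=\mu|_{(\rho,1]}+\sigma\sum_{v\ne0}\operatorname{law}\big(Y-w\zeta h(v)\big).$$

The density of $\zeta h(v)$ at $y>0$ is $y^{-1}\mathbf 1\{y\le h(v)\le ey\}$. By (7), these densities sum to at most $2en^2$. The second term of $\mu'$ is therefore carried by $[\rho-w,\rho]$ and has density at most $2en^2\sigma/w$. Thus $\mu'\le\mu$, so that $n^2\sigma\le1$, and $\mu-\mu'$ is carried by $[0,\rho]$.

With probability $n^2\sigma$, let $R=\tilde R$. Otherwise, let $R$ be a constant drawn from the normalization of $\mu-\mu'$. All three properties follow. ∎

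**Lemma 2**

If a real trigonometric polynomial $G$ on $\mathbb T^m$ has degree at most $r\ge1$ in each variable, then $\{G\ne0\}$ has at most $m!(2r)^m$ components. If $m=2$ and all frequencies satisfy $|k|+|l|\le r$, it has at most $2r^2$ components.

*Proof.* This is the classical count by critical points. Select finitely many components. For almost all coefficients $a_j,b_j$, the function

$$\tilde G=G+\sum_j(a_j\cos u_j+b_j\sin u_j)$$

has only nondegenerate critical points [19, Sec. 1.7]. For small coefficients, $\tilde G$ has a local extremum in each selected component, because $G$ vanishes on the boundary of that component.

Nondegenerate critical points are isolated zeros of $\nabla\tilde G$ in the complex variables $e^{iu_j}$. Applying [18] with $\Pi=[-r,r]^m$ gives the first bound. In the second case, $\Pi$ has area $2r^2$, so there are at most $4r^2$ critical points. Exactly half of them are extrema, since $\mathbb T^2$ has Euler characteristic zero. ∎

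**Lemma 3**

For each $m$ there is a random trigonometric polynomial $U:\mathbb T^m\to[-1,1]$, of degree at most one in each variable, such that $U(z)$ is uniform on $[-1,1]$ for every $z$, and $U(\pi e_1),\dots,U(\pi e_m)$ are independent. Here $e_j$ is the $j$th unit vector.

*Proof.* Draw $p_0,\dots,p_m$ independently and uniformly on the unit sphere of $\mathbb R^3$. Let $Q_j(t)$ be the rotation by $t$ about the oriented axis $p_0+p_j$, and set

$$p(z)=Q_m(z_m)\cdots Q_1(z_1)p_0.$$

Then $p(\pi e_j)=p_j$. Applying one rotation to all the $p_j$ applies it to $p(z)$, so $p(z)$ is uniform on the sphere. Let $U$ be its first coordinate, which is uniform by Archimedes' theorem. ∎

### Proof of Theorem 1

For (3), we may assume $20r^2\eta<1$, so that $\eta<1/80$. Put $x=\sqrt{\rho/(2e\eta)}>3$ and $n=\lfloor x\rfloor\ge3x/4$. Lemma 1 applies to the uniform law with $w=\rho$. Take independent copies $R_i$ and independent fair signs $\omega_i$, and define

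$$X(u)=(\omega_iR_i(u))_{i\le q},\qquad G=g\circ X.\tag{8}$$

At every node, $X$ is uniform on $\Delta$. On the walls, $X\in\rho\Delta$. The frequencies of $G$ satisfy $|k|+|l|\le r$.

Suppose that $X(v)\in A$ at a node $v$. The component of $\{G\ne0\}$ containing $v$ is mapped to a connected subset of $\Delta\setminus\{g=0\}$, and hence into $A$. This component cannot meet the walls, so it lies in the cell of $v$.

Different such nodes therefore belong to different components, and Lemma 2 allows at most $2r^2$ of them. Taking expectations gives

$$\Pr\{A\}\le\frac{2r^2}{n^2}\le\frac{64e}{9}\,\frac{r^2\eta}{\rho}\le20r^2\eta.$$

For (4), a uniform point in a block of dimension $b_i$ can be written as $R_i\omega_i$. Here $\omega_i$ lies on the boundary of the block, and $R_i$ is independent of $\omega_i$ with density $b_it^{b_i-1}$ on $[0,1]$. We may assume $1-\rho^b<1/212$. Put

$$x=\sqrt{\frac{\rho^b}{2e^2(1-\rho^b)}}>3,\qquad n=\lfloor x\rfloor.$$

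Then $2e^2n^2(1-\rho^{b_i})\le\rho^{b_i}$ for every $i$. With $w=\rho/b_i$, the density on $[\rho-w,\rho]$ is at least $b_i\rho^{b_i-1}/e$. Also, $1-\rho^{b_i}\ge b_i\rho^{b_i-1}\eta$. These three inequalities give the hypotheses of Lemma 1. The preceding argument now yields

$$\Pr\{A\}\le\frac{64e^2}{9}\,\frac{r^2(1-\rho^b)}{\rho^b}\le53r^2(1-\rho^b).\qquad∎$$

### Proof of Theorem 2

The polynomial $-\prod_{i\le r}(\rho-\delta_i)$ has maximum zero on $\rho\Delta$. Up to a null set, it is positive exactly when an odd number of $\delta_1,\dots,\delta_r$ exceed $\rho$. This event has probability $(1-\rho^r)/2$, which proves the lower bound.

For the upper bound, $C$ and $c$ denote positive constants depending only on $r$. It suffices to treat $\eta$ smaller than such a constant. Normalize $\|g\|_2=1$, and set

$$m=20r,\qquad\kappa=\frac1{40rm},\qquad K=\frac4\kappa,\qquad\tau=\eta^{\kappa/2}.$$

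Thus $K$ is an integer, $\tau^K=\eta^2$, and we may assume $\eta<\tau\le1/2$.

**Step 1: $g$ is small on almost all of $A$.** Use (8), with $n\ge c\eta^{-1/2}$ and $n>8r$. The function $u\mapsto E[G(u)^8]$ is a trigonometric polynomial of degree less than $n$ in each variable. Being invariant under translation by nodes, it is constant. Its value is $\|g\|_8^8\le C$, by (6). Equivalence of norms in finite dimension then gives $E[\sup|\nabla G|^8]\le C$.

If $X(0)\in A$, then $G$ vanishes on the segment from $0$ to the wall point $(\pi/n,0)$ at least once. In that case, $|G(0)|\le(\pi/n)\sup|\nabla G|$. Markov's inequality gives

$$\Pr\{A\setminus A'\}\le C\eta^2,\qquad\text{where }A'=A\cap\{|g|\le\eta^{1/4}\}.\tag{9}$$

**Step 2: Selecting the influential coordinates.** Expand $g=\sum_\alpha\hat g_\alpha P_\alpha$ in the orthonormal product Legendre basis, and let $g_j$ collect the terms with $|\alpha|=j$. Put $\gamma=\eta^{1/(10r)}$. Choose $k\in\{0,\dots,r\}$ to maximize $\gamma^{-k}\|g_k\|_2$, and let $W=\|g_k\|_2$. Then $\|g_j\|_2\le\gamma^{j-k}W$ for all $j$. Writing $g=g_{\le k}+g_{>k}$, we obtain

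$$W\ge c\eta^{1/10},\qquad\|g_{>k}\|_2\le r\gamma W.\tag{10}$$

Define

$$I_i=W^{-2}\sum_{|\alpha|=k,\ \alpha_i>0}\hat g_\alpha^2,\qquad J=\Big\{i:I_i>\frac1{2K}\Big\}.$$

Since $\sum_iI_i\le r$, we have $|J|\le2Kr$. Let $\Omega$ be the event that $|\delta_i|\le\rho$ for all $i\in J$.

**Step 3: The contribution outside $\Omega$.** The complement of $\Omega$ is the union of the $2|J|$ slabs $\{\pm\delta_i>\rho\}$ with $i\in J$. Each has probability $\eta/2$. We claim that all but at most $r$ of these slabs $F$ satisfy $E[g^2\mid F]\ge c$.

Any $r+1$ slabs involve at most $r+1$ variables. On polynomials $f$ of degree at most $r$ in those variables, consider the quadratic form $\sum_FE[f^2\mid F]$, summed over the chosen slabs. As $\eta\to0$, it converges to the sum of the mean squares of $f$ on $r+1$ distinct facets. The limit is positive definite, since a nonzero polynomial of degree at most $r$ cannot vanish on $r+1$ distinct hyperplanes.

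Up to relabeling, there are finitely many configurations of facets. Hence $\sum_FE[f^2\mid F]\ge(r+1)c\,E[f^2]$ for small $\eta$. Apply this inequality to $g$ with the other variables fixed, and integrate. At least one of the $r+1$ slabs satisfies $E[g^2\mid F]\ge c$, which proves the claim.

On each slab with $E[g^2\mid F]\ge c$, (6) gives $\Pr\{A'\mid F\}\le C\eta^{1/(4r)}$. Therefore,

$$\Pr\{A'\setminus\Omega\}\le\frac r2\eta+C\eta^{1+1/(4r)}.\tag{11}$$

**Step 4: A conditional norm estimate on $\Omega$.** Let $\Pr'$ and $E'$ refer to conditioning on $\Omega$, an event of probability at least $1/2$. Let

$$L=\{i\notin J:|\delta_i|>1-\tau\}.$$

Given $(L,\delta_L)$, the other coordinates are independent and uniform on $[-a_i,a_i]$, where $a_i=\rho$ for $i\in J$ and $a_i=1-\tau$ otherwise. Write $N(f)=E'[f^2\mid L,\delta_L]^{1/2}$. We show that

$$\Pr{}'\{N(g)<c\eta^{1/10}\}\le C\eta^2.\tag{12}$$

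Consider the sum of $I_{i_1}\cdots I_{i_K}$ over ordered $K$-tuples of distinct elements of $L$. Its expectation is at most $(r\tau)^K$. If $\sum_{i\in L}I_i>3/4$, this sum is at least $4^{-K}$, because $I_i\le1/(2K)$ on $L$. Thus $\sum_{i\in L}I_i\le3/4$ except with probability $C\eta^2$.

Fix $(L,\delta_L)$ and expand $g_{\le k}$ in the conditional orthonormal basis $\prod_{i\notin L}P_{\alpha_i}(\delta_i/a_i)$. Comparing leading monomials shows that, for $|\alpha|=k$ with support outside $L$, the coefficient is $\hat g_\alpha\prod_ia_i^{\alpha_i}$. Hence $N(g_{\le k})\ge2^{-r-1}W$ whenever $\sum_{i\in L}I_i\le3/4$.

On the other hand, Jensen's inequality, (6), and (10) give

$$E'[N(g_{>k})^{20r}]\le2\|g_{>k}\|_{20r}^{20r}\le C\eta^2W^{20r}.$$

So $N(g_{>k})\le2^{-r-2}W$ except with probability $C\eta^2$. The triangle inequality and (10) prove (12).

**Step 5: The contribution inside $\Omega$.** Apply Lemma 1 to the uniform law, with $1-\eta/\tau$ in place of both $\rho$ and $w$. This gives a new grid with $n^2\ge c\tau/\eta$ nodes. Draw independently the set $L$, fair signs $\omega_i$, copies $R_i$ of this random function, and copies $U_i$ of the function in Lemma 3. For $(u,z)\in\mathbb T^2\times\mathbb T^m$, redefine

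$$X_i(u,z)=\begin{cases}\omega_i\big(1-\tau+\tau R_i(u)\big),&i\in L,\\ a_iU_i(z),&i\notin L,\end{cases}\qquad G=g\circ X.$$

For each node $v$ and each $z$, the point $X(v,z)$ has law $\Pr'$. If $u$ lies on a wall, then $X(u,z)\in\rho\Delta$ for all $z$.

Let $\phi_v$ be the normalized measure of $\{z:X(v,z)\in A'\}$, so that $E[\phi_v]=\Pr'\{A'\}$. If $\phi_v>0$, then, as in the proof of Theorem 1, some component of $\{G\ne0\}$ lies in the product of the cell of $v$ with $\mathbb T^m$. By Lemma 2, at most $C$ nodes have $\phi_v>0$.

Call $v$ *flat* if $\sup_z|G(v,z)|<\eta^{1/5}$. Given $L$ and $X_L(v)$, the $m$ values $G(v,\pi e_j)$ are independent copies of $g$ under the conditional law of Step 4. By (6) and (12), the probability that $v$ is flat is at most

$$C\eta^2+\big(C\eta^{1/(10r)}\big)^m\le C\eta^2.$$

Next, let $H$ be a nonzero trigonometric polynomial on $\mathbb T^m$ of degree at most $r$ in each variable. Then

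$$\operatorname{meas}\{|H|\le t\sup|H|\}\le Ct^{1/(2rm)}.\tag{13}$$

To see this, cover $\mathbb T^m$ by $2^m$ cubes of side $\pi$. On a cube with center $z^0$, substitute $y_j=\tan((z_j-z_j^0)/2)\in[-1,1]$. This gives $H=f(y)/\prod_j(1+y_j^2)^r$ with $\deg f\le2rm$. The denominator and the Jacobian are bounded above and below, and $\|f\|_2\ge c\sup|H|$ by equivalence of norms. So (13) follows from (6).

If $v$ is not flat, (13) with $t=\eta^{1/4-1/5}$ gives $\phi_v\le C\eta^\kappa$. Since at most $C$ nodes contribute,

$$\sum_v\phi_v\le C\eta^\kappa+\#\{\text{flat nodes}\}.$$

Taking expectations and dividing by $n^2$ yields

$$\Pr\{A'\cap\Omega\}\le\Pr{}'\{A'\}\le C\frac{\eta^{1+\kappa}}{\tau}+C\eta^2\le C\eta^{1+\kappa/2}.\tag{14}$$

Because $\kappa/2=1/(1600r^2)$, adding (9), (11), and (14) proves (5). ∎

### Proof of Theorem 3

Let $s=\lfloor r/2\rfloor+1$, and let $-\xi_r=x_1<\dots<x_s=\xi_r$ be the Gauss–Legendre nodes. The associated quadrature rule has positive weights and is exact up to degree $2s-1\ge r$ [16].

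If $\rho<\xi_r$, set

$$p(x)=(x^2-\rho^2)\prod_{j=2}^{s-1}(x-x_j)^2.$$

This polynomial has degree at most $r$ and maximum zero on $[-\rho,\rho]$. The quadrature rule shows that its mean on $[-1,1]$ is positive. Thus $f=\sum_{i\le q}p(\delta_i)$ has maximum zero on $\rho\Delta$, while $\Pr\{f>0\}\to1$ as $q\to\infty$ by the law of large numbers.

If $\rho\ge\xi_r$, the product quadrature rule gives $E[f]\le\max_{\rho\Delta}f$ for every $f$ of degree at most $r$. Constant polynomials have no violation. Otherwise, let $Z=f-E[f]$. By the Cauchy–Schwarz inequality and (6),

$$\|Z\|_1=2E\big[|Z|\mathbf 1\{Z<0\}\big]\le2C_{r,2}\|Z\|_1\Pr\{Z<0\}^{1/2}.$$

Hence $\Pr\{f>\max_{\rho\Delta}f\}\le1-1/(4C_{r,2}^2)$ in every dimension. ∎

## REFERENCES

[1] S. Garatti and M. C. Campi, "Modulating robustness in control design: Principles and algorithms," *IEEE Control Syst. Mag.*, vol. 33, no. 2, 2013.

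[2] C. M. Lagoa and B. R. Barmish, "Distributionally robust Monte Carlo simulation: A tutorial survey," in *Proc. 15th IFAC World Congr.*, 2002, pp. 151–162.

[3] B. R. Barmish, C. M. Lagoa, and R. Tempo, "Radially truncated uniform distributions for probabilistic robustness of control systems," in *Proc. American Control Conf.*, 1997.

[4] X. Chen, K. Zhou, and J. L. Aravena, "Probabilistic robustness analysis—Risks, complexity and algorithms," arXiv:0707.0828.

[5] A. Ben-Tal, L. El Ghaoui, and A. Nemirovski, *Robust Optimization*. Princeton, NJ: Princeton Univ. Press, 2009.

[6] D. Bertsimas, D. den Hertog, and J. Pauphilet, "Probabilistic guarantees in robust optimization," *SIAM J. Optim.*, vol. 31, no. 4, pp. 2893–2920, 2021.

[7] F. Proschan, "Peakedness of distributions of convex combinations," *Ann. Math. Statist.*, vol. 36, pp. 1703–1706, 1965.

[8] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, pp. 233–248, 2001.

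[9] F. Nazarov, M. Sodin, and A. Volberg, "The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions," arXiv:math/0108212.

[10] L. Becker, O. Klein, J. Slote, A. Volberg, and H. Zhang, "Dimension-free discretizations of the uniform norm by small product sets," arXiv:2310.07926.

[11] P. González-Mazón, A. Hubard, and R. Karasev, "Weak $(1-\varepsilon)$-nets for polynomial superlevel sets," arXiv:2308.14060.

[12] D. M. Kane, "$k$-independent Gaussians fool polynomial threshold functions," in *Proc. IEEE Conf. Computational Complexity*, 2011.

[13] L. Slot, S. Tiegel, and M. Wiedmer, "Testably learning polynomial threshold functions," arXiv:2406.06106.

[14] D. M. Kane, "The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions," *Comput. Complexity*, vol. 20, pp. 389–412, 2011.

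[15] I. Diakonikolas, R. A. Servedio, L.-Y. Tan, and A. Wan, "A regularity lemma and low-weight approximators for low-degree polynomial threshold functions," *Theory Comput.*, vol. 10, pp. 27–53, 2014.

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed. Providence, RI: Amer. Math. Soc., 1975.

[17] B. R. Barmish and C. M. Lagoa, "The uniform distribution: A rigorous justification for its use in robustness analysis," *Math. Control, Signals, Syst.*, vol. 10, no. 3, pp. 203–222, 1997.

[18] D. N. Bernstein, "The number of roots of a system of equations," *Funct. Anal. Appl.*, vol. 9, pp. 183–185, 1975.

[19] V. Guillemin and A. Pollack, *Differential Topology*. Englewood Cliffs, NJ: Prentice-Hall, 1974.
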